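# Lipschitz Continuity of the Shape Hessian for Eikonal State Equations on Arbitrary Bounded Open Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Integral cost functionals are studied whose state solves an eikonal equation with zero boundary values. The distance to the boundary is the basic example. The Hamiltonian is smooth with uniformly convex square, and the integrand and the deformations are smooth, but the domain is an arbitrary bounded open set. If the integrand does not involve the gradient of the state, the cost is shown to have a Lipschitz continuous shape Hessian. If it does, the first shape derivative is Lipschitz continuous. The bounds are uniform over all open subsets of a fixed ball, and in neither case need a further derivative exist. A formula for the Hessian is derived, which contains an integral over the ridge of the state.

**Keywords** Shape optimization · Shape Hessian · Eikonal equation · Distance function · Medial axis

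**Mathematics Subject Classification** 49Q10 · 49Q12 · 49L25 · 35F21

## 1 Introduction

The stability of optimal domains and the convergence of Newton type methods both rest on second order information about the cost. One needs to know that the shape Hessian exists, that it is Lipschitz continuous, and that it survives an approximation of the domain. The classical theory [1,2] concerns elliptic state equations on smooth domains. It has been extended to nonsmooth domains [3,4] and to minima of convex energies [5].

Kasumba and Kunisch [6], building on [7], proposed that a cost can be differentiated twice without differentiating the state. They ask that the transported state and adjoint move by $o(|t|^{1/2})$ in $H^2$ under a deformation of size $t$. Their model is the Poisson equation, whose transported solution is smooth in $t$ when the data are smooth. This leaves the question of how regular the cost can be when the equation itself destroys the sensitivity of the state.

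We answer this question for eikonal equations. They arise in thickness control and multiphase design through the distance function [8–10], and in traveltime tomography [11]. The gradient of the state jumps across a ridge, the medial axis, which can change discontinuously under smooth deformations. Already for a square, the condition $o(|t|^{1/2})$ fails even in $H^1$.

First shape derivatives of distance functionals are computed in [8–10]. The second order results known to us that account for the ridge concern finitely many sites:

- The Voronoi energy is of class $C^2$ [12].
- This is extended in [13] to general transport costs and rough weights, under transversality conditions on the cells.
- A $C^{2,\alpha}$ estimate, $\alpha\le1$, with respect to the weights of a Laguerre diagram is proved in [14]. Its constant depends on the angles between facets.
- Shape Hessians for finite unions of balls are computed in [15].

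These results give no Lipschitz bound for the Hessian that persists in the passage to a continuum of sites.

In this paper, the domain is any open subset of a fixed ball in $\mathbb R^n$, $n\ge2$. For Hamiltonians of class $C^9$ with uniformly convex square, and deformations of class $C^{10}$, we prove the following.

- A cost with integrand $j(x,y)\in C^7$ is of class $C^{2,1}$ with respect to the deformation. A cost with integrand $j(x,y,\nabla y)\in C^6$ is of class $C^{1,1}$. The bounds do not depend on the domain (Theorem 4.2). The same holds for perturbations of the Hamiltonian (Theorem 4.1).
- In the first case, the Hessian is given by a formula valid at every open set. It is continuous when the domains converge in measure and their complements converge in the Hausdorff distance, even if the topology changes (Corollary 4.1).
- Both regularity classes are optimal in every dimension. The integral of the distance function has no third shape derivative even at a disc (Proposition 4.1).

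For the Euclidean distance, the second derivative also exists along fields that are only of class $C^1$ (Corollary 4.2).

As in [6,7], the proof re-arranges the variation of the cost. We write the state locally as a minimum of classical solutions and replace the minimum by an exponential average. The most singular term then becomes a divergence plus a symmetric function of three competing solutions. This function is bounded by the squared area of the triangle formed by their gradients, and convexity controls the integral of that area.

Three of the tools are borrowed. Exponential averaging is standard in entropic optimal transport, see, e.g., [16]. The convexity bound is the local estimate for Hessian measures [17]. Lemma 4.3 uses the idea of commuting Hamiltonians [18]. To our knowledge, the re-arrangement (14) and its estimate by Lemma 3.1 are new.

Section 2 fixes the setting. Section 3 treats minima of smooth families of functions. Section 4 applies this to the shape Hessian, and Sect. 5 contains the conclusions.

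## 2 Problem Setting, Notations and Definitions

Let $\mathscr D\subset\mathbb R^n$, $n\ge2$, be a ball and let $\Omega\subset\mathscr D$ be open. We consider the cost

$$J(\Omega)=\int_\Omega j(x,y,\nabla y)\,dx, \tag{1}$$

where $y$ is the viscosity solution of

$$H(x,\nabla y)=1\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega. \tag{2}$$

The choice $H=|\xi|/f(x)$ gives $|\nabla y|=f$. For $f=1$, the state is the distance to $\partial\Omega$.

We write $C^m_b$ for the functions with bounded continuous derivatives up to order $m$. The $C^{m,1}$ norm is the $C^m_b$ norm plus the Lipschitz constant of the $m$-th derivative. The value and the gradient of a function are collected in its *jet* $z=(\ell,\xi)\in\mathbb R\times\mathbb R^n$. Subscripts $x,\ell,\xi,z$ denote partial derivatives, and $\nabla$ acts on $x$.

### 2.1 State Equation

Transporting (2) to a fixed domain produces a Hamiltonian that depends on a parameter $t$ in a bounded open interval $I$.

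**Definition 2.1** A function $H(t,x,\xi)$, positively homogeneous of degree one in $\xi$, is *$\Lambda$-admissible* if, on $I\times\mathbb R^n\times\{\frac12<|\xi|<2\}$,

$$\|H\|_{C_b^9}\le\Lambda,\qquad H\ge\Lambda^{-1},\qquad D_\xi^2(H^2)\ge\Lambda^{-1}\mathrm{Id}.$$

Set $L(t,x,v)=\max\{\xi\cdot v:H(t,x,\xi)\le1\}$. Let $d_t(q,x)$ be the infimum of the lengths $\int L(t,\gamma,\gamma')\,ds$ of curves from $q$ to $x$. For a nonempty closed set $K$, put

$$y(t,x)=\min_{q\in K}d_t(q,x). \tag{3}$$

For $K=\mathbb R^n\setminus\Omega$, this is the viscosity solution of (2) with Hamiltonian $H(t,\cdot,\cdot)$ [19].

Let $\Phi_t^s$ be the flow of $x'=H_\xi$, $\xi'=-H_x$ at fixed $t$. We use two standard facts on Finsler metrics, see [20, Chap. 6].

- **(G1)** Any two points are joined by a minimizing curve. Parametrized by length, it is the projection of a trajectory $(\gamma,\xi)$ in $\{H=1\}$, and $\xi=L_v(t,\gamma,\gamma')$.
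- **(G2)** There is $\delta_0=\delta_0(n,\Lambda)>0$ such that trajectories in $\{H=1\}$ of duration less than $\delta_0$ project to minimizing curves. For $\delta<\delta_0/2$, the function $d_t$ is of class $C^8$ on $\{\delta/2<d_t<2\delta\}$, with bounds depending only on $n,\Lambda,\delta$. On this set, $\nabla_xd_t(q,x)$ is the final covector of the minimizing trajectory.

### 2.2 Shape Derivative and Shape Hessian

Choose a norm on $C_b^{10}(\mathbb R^n;\mathbb R^n)$ that dominates the Lipschitz constant, and let $\mathcal O$ be the open ball of radius $\frac12$ about zero.

**Definition 2.2** For $\theta\in\mathcal O$, set $\mathcal J_\Omega(\theta)=J((\mathrm{id}+\theta)(\Omega))$. The *shape derivative* and the *shape Hessian* of $J$ at $\Omega$ are the Fréchet derivatives $D\mathcal J_\Omega(0)$ and $D^2\mathcal J_\Omega(0)$.

If $\mathcal J_\Omega$ is of class $C^2$, the second order Eulerian semi-derivative used in [2,6] exists for $V,W\in C_c^\infty$. It is the derivative at $t=0$ of $D\mathcal J_\Omega(tW)(V\circ(\mathrm{id}+tW))$, and hence equals $D^2\mathcal J_\Omega(0)(V,W)+D\mathcal J_\Omega(0)(DV\,W)$.

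## 3 Derivative of the Cost via Smoothing of Lower Envelopes

For three points of a Euclidean space, let

$$\mathsf a(z_1,z_2,z_3)=|(z_2-z_1)\wedge(z_3-z_1)|,\qquad \mathsf p(z_1,z_2,z_3)=|z_1-z_2|\,|z_2-z_3|\,|z_3-z_1|.$$

Thus $\mathsf a$ is twice the area of the triangle. Let $B\subset\mathbb R^n$ be an open ball of radius $r$, and let $B'$ be the concentric open ball of radius $r/2$.

**Definition 3.1** Let $\mathcal Y\subset C^3(I\times B)$ be nonempty and closed under uniform convergence, and write $z_Y=(Y,\nabla Y)$. The family $\mathcal Y$ is *$M$-regular* if the following conditions hold.

- **(E1)** There are $\Psi\in C_b^7$ and a matrix valued $P\in C_b^1$, defined on $I\times B\times\mathbb R^{1+n}$ and of norm at most $M$, such that every $Y\in\mathcal Y$ satisfies
$$|z_Y|\le M,\qquad \partial_tY=\Psi(t,x,z_Y),\qquad D_{(t,x)}z_Y=P(t,x,z_Y).$$
- **(E2)** At every point, the gradients $\xi_1,\xi_2,\xi_3$ of any three members satisfy $\mathsf p(\xi_1,\xi_2,\xi_3)\le M\,\mathsf a(\xi_1,\xi_2,\xi_3)$.

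Throughout this section, $\mathcal Y$ is $M$-regular and $y=\min_{Y\in\mathcal Y}Y$. The minimum is attained, since $\mathcal Y$ is compact in $C^2$ by (E1). Constants $C$ depend only on $n,M,r$.

Fix $t$. A member $Y$, its jet and its gradient are called *active* at $x$ if $Y(t,x)=y(t,x)$. We recall the following from [21, Chaps. 2–4]. The function $y(t,\cdot)$ is semiconcave, and $\nabla y\in BV_{\rm loc}$. Its superdifferential is the convex hull of the active gradients, and it is differentiable exactly where there is one active gradient. The points where the superdifferential has dimension at least $k$ form a countably $(n-k)$-rectifiable set.

By (E2), three distinct active gradients are never collinear. Therefore the points with three or more active gradients form an $\mathcal H^{n-1}$-null set.

The *ridge* $\Sigma$ is the set of points with exactly two active gradients $\xi^\pm$. At such a point, $y(t,x+h)=y(t,x)+\min_\pm\xi^\pm\cdot h+o(|h|)$. By semiconcavity, $\nabla y$ has an approximate jump there with values $\xi^\pm$. The normal pointing to the side of $\xi^+$ is

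$$\nu=\frac{\xi^--\xi^+}{|\xi^+-\xi^-|}.$$

Let $G(x,z)$ be of class $C^1$ and put $G^\pm=G(x,y,\xi^\pm)$. By the structure of derivatives of $BV$ functions [22, Sects. 3.7–3.10], the measure $D[G(x,y,\nabla y)]$ vanishes on $\mathcal H^{n-1}$-null sets, and

$$D[G(x,y,\nabla y)]\llcorner\Sigma=(G^+-G^-)\,\nu\,\mathcal H^{n-1}\llcorner\Sigma. \tag{4}$$

The Vol'pert average $\overline{G_\xi}$ is defined $\mathcal H^{n-1}$-almost everywhere. It equals $G_\xi(x,y,\nabla y)$ where $y(t,\cdot)$ is differentiable, and $\int_0^1G_\xi(x,y,s\xi^++(1-s)\xi^-)\,ds$ on $\Sigma$.

### 3.1 Preliminary Results

**Lemma 3.1** *Let $S\in C^6((\mathbb R^{1+n})^3)$ be symmetric in its three arguments and vanish when two of them agree. Let $Z\subset\mathbb R^{1+n}$ be a closed ball. Then*

$$|S|\le C(n)\,\|S\|_{C^6(Z^3)}\,(\mathsf a^2+\mathsf p^2)\quad\text{on }Z^3.$$

*Proof* We may assume that the norm of $S$ is one. Differentiating $S(z,z,z_3)=0$ and using the symmetry, we see that the gradient of $S$ also vanishes whenever two arguments agree.

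Number the points so that $b=z_3-z_1$ is a longest side. Write $z_2-z_1=\lambda b+c$ with $c\perp b$ and $\lambda\in[0,1]$. Then

$$\mathsf a=|b||c|,\qquad \lambda(1-\lambda)|b|^3\le\mathsf p.$$

Put $s(u)=S(z_1,z_1+u,z_3)$. For every value of its second argument, $S$ vanishes to second order at $z_3=z_1$. Taylor's formula in the third argument gives

$$|D^ks(u)|\le C|b|^2\qquad\text{for }k\le4,\ z_1+u\in Z.$$

The function $\tau\mapsto s(\tau b)$ has double zeros at $0$ and $1$, and $\tau\mapsto\nabla s(\tau b)$ vanishes at both points. The error formula for polynomial interpolation yields

$$|s(\lambda b)|\le C\lambda^2(1-\lambda)^2|b|^6\le C\mathsf p^2,\qquad |\nabla s(\lambda b)|\le C\lambda(1-\lambda)|b|^4\le C\mathsf p\,|b|.$$

Expanding in $c$, we obtain $|s(\lambda b+c)|\le C(\mathsf p^2+\mathsf p\,\mathsf a+\mathsf a^2)$. □

Fix $Y_1,\dots,Y_N\in\mathcal Y$ and $\varepsilon\in(0,1]$. Define the weights

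$$w_k=\frac{e^{-Y_k/\varepsilon}}{\sum_{l=1}^N e^{-Y_l/\varepsilon}}.$$

For a function $G(t,x,z_1,\dots,z_m)$ of $m$ jets $z_i=(\ell_i,\xi_i)$, set

$$\langle G\rangle=\sum_{k_1,\dots,k_m}w_{k_1}\cdots w_{k_m}\,G(t,x,z_{Y_{k_1}},\dots,z_{Y_{k_m}}).$$

This is the expectation over independent, identically distributed jets. For a function $F$ of one jet, $F_i$ stands for $F(t,x,z_i)$.

Let $P_0,\dots,P_n$ be the columns of $P$, and introduce the total derivatives

$$X_0=\partial_t+\sum_iP_0(t,x,z_i)\cdot\partial_{z_i},\qquad X_k=\partial_{x_k}+\sum_iP_k(t,x,z_i)\cdot\partial_{z_i},$$

with $X=(X_1,\dots,X_n)$. Differentiation of the weights gives

$$\partial_t\langle G\rangle=\langle X_0G\rangle-\frac1\varepsilon\Big\langle G\sum_{i=1}^m(\Psi_i-\Psi_{m+1})\Big\rangle, \tag{5}$$

$$\nabla\langle G\rangle=\langle XG\rangle-\frac1\varepsilon\Big\langle G\sum_{i=1}^m(\xi_i-\xi_{m+1})\Big\rangle, \tag{6}$$

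$$\varepsilon\,\partial_\varepsilon\langle G\rangle=\frac1\varepsilon\Big\langle G\sum_{i=1}^m(\ell_i-\ell_{m+1})\Big\rangle. \tag{7}$$

**Lemma 3.2** *Let $\omega_\varepsilon(t)=\varepsilon^{-2}\int_B\langle|\ell_1-\ell_2|^2\rangle\,dx$. Then $\omega_\varepsilon\le N^2|B|$, and $\omega_\varepsilon(t)\to0$ as $\varepsilon\to0$ for every $t$. Moreover,*

$$\frac1\varepsilon\int_{B'}\langle|z_1-z_2|^2\rangle\,dx+\frac1{\varepsilon^2}\int_{B'}\big\langle(\mathsf a^2+\mathsf p^2)(z_1,z_2,z_3)\big\rangle\,dx\le C(1+\omega_\varepsilon(t)), \tag{8}$$

*where $C$ does not depend on $N$.*

*Proof* The assertions on $\omega_\varepsilon$ follow from $w_kw_l\le e^{-|Y_k-Y_l|/\varepsilon}$ and dominated convergence.

Let $y_\varepsilon=-\varepsilon\log\sum_ke^{-Y_k/\varepsilon}$. Then $\nabla y_\varepsilon=\langle\xi\rangle$, and (6) gives

$$D^2y_\varepsilon=\sum_kw_kD^2Y_k-\frac1\varepsilon\mathcal C,\qquad \mathcal C=\tfrac12\langle(\xi_1-\xi_2)\otimes(\xi_1-\xi_2)\rangle.$$

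Let $x_0$ be the centre of $B$. For a suitable $C$, the function $\varphi=C|x-x_0|^2-y_\varepsilon$ has a bounded gradient and satisfies $D^2\varphi\ge\mathcal C/\varepsilon\ge0$.

Denote by $\sigma_2$ the sum of the principal $2\times2$ minors. It is monotone on nonnegative symmetric matrices, and

$$2\sigma_2(D^2\varphi)=\sum_{k,l}\partial_k\partial_l\big(\partial_k\varphi\,\partial_l\varphi-|\nabla\varphi|^2\delta_{kl}\big).$$

Test this identity, and $\operatorname{tr}D^2\varphi=\operatorname{div}\nabla\varphi$, with a nonnegative function in $C_c^\infty(B)$ that equals one on $B'$. We obtain

$$\frac1\varepsilon\int_{B'}\operatorname{tr}\mathcal C\,dx+\frac1{\varepsilon^2}\int_{B'}\sigma_2(\mathcal C)\,dx\le C. \tag{9}$$

The principal minor of $\mathcal C$ with indices $k,l$ is the determinant of the matrix of second moments of $(1,\xi^k,\xi^l)$. The Cauchy–Binet formula therefore gives

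$$\sigma_2(\mathcal C)=\tfrac16\langle\mathsf a(\xi_1,\xi_2,\xi_3)^2\rangle. \tag{10}$$

Finally, $\mathsf a$ and $\mathsf p$ are translation invariant and Lipschitz continuous on bounded sets. By (E2),

$$(\mathsf a+\mathsf p)(z_1,z_2,z_3)\le C\big(\mathsf a(\xi_1,\xi_2,\xi_3)+|\ell_1-\ell_2|+|\ell_1-\ell_3|\big).$$

Together with (9) and (10), this proves (8). □

### 3.2 Derivative of the Cost

**Theorem 3.1** *Let $\mathcal Y$ be $M$-regular. Let $F\in C_b^6(I\times B\times\mathbb R^{1+n})$ vanish for $x$ outside a compact subset of $B'$, and put*

$$A(t)=\int_BF(t,x,y,\nabla y)\,dx.$$

*Then $\|A\|_{C^{1,1}(I)}\le C\|F\|_{C^6_b}$. For every $t\in I$, the function $\dot y=\Psi(t,x,y,\nabla y)$ satisfies $|D\dot y|(B')\le C$, and*

$$A'(t)=\int(\partial_tF+F_\ell\,\dot y)\,dx+\int\overline{F_\xi}\cdot dD\dot y. \tag{11}$$

*Proof* We may assume that $\|F\|_{C_b^6}=1$. Let $(Y_k)$ be a dense sequence in $\mathcal Y$, and form the averages with its first $N$ members.

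*Step 1: Re-arrangement.* Put $A_{N,\varepsilon}=\int\langle F\rangle\,dx$ and $g=\frac12(F_1-F_2)(\Psi_1-\Psi_2)$. By (5) and symmetrization,

$$A_{N,\varepsilon}'=\int\langle X_0F\rangle\,dx-\frac1\varepsilon\int\langle g\rangle\,dx. \tag{12}$$

By (8), this is bounded by $C(1+\omega_\varepsilon)$. Since $X_0F$ is bounded in $C^1$, the same computation gives

$$\Big|\frac d{dt}\int\langle X_0F\rangle\,dx\Big|\le C(1+\omega_\varepsilon). \tag{13}$$

To differentiate the last term of (12), introduce

$$\hat v_{12}=(v^0,v)=\int_0^1\Psi_z\big(t,x,z_2+s(z_1-z_2)\big)\,ds\in\mathbb R\times\mathbb R^n.$$

We have $\Psi_1-\Psi_2=\hat v_{12}\cdot(z_1-z_2)$. Hence

$$R_{12,3}=\Psi_3-\Psi_1-\hat v_{12}\cdot(z_3-z_1)$$

is symmetric in $z_1,z_2$, vanishes for $z_3\in\{z_1,z_2\}$, and satisfies

$$\Psi_1+\Psi_2-2\Psi_3-\hat v_{12}\cdot(z_1+z_2-2z_3)=-2R_{12,3}.$$

Combining (5), (6) and (7), we obtain

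$$\partial_t\langle g\rangle-\operatorname{div}\langle gv\rangle+\varepsilon\,\partial_\varepsilon\langle gv^0\rangle=\langle X_0g-X\cdot(gv)\rangle+\frac2{3\varepsilon}\langle S\rangle, \tag{14}$$

where $g_{ik}=g(t,x,z_i,z_k)$ and

$$S=g_{12}R_{12,3}+g_{23}R_{23,1}+g_{31}R_{31,2}.$$

For $0\le k\le n$, we have $X_k(F_1-F_2)=(X_kF)_1-(X_kF)_2$, and likewise for $\Psi$. Therefore

$$|X_0g-X\cdot(gv)|\le C|z_1-z_2|^2.$$

The function $S$ is symmetric and vanishes when two jets agree. It is bounded in $C^6$ with respect to the jets on $\{|z_i|\le M\}$. Lemma 3.1 gives $|S|\le C(\mathsf a^2+\mathsf p^2)$.

Divide (14) by $\varepsilon$ and integrate in $x$. The divergence disappears. By (8), (12) and (13), the function $\beta_\varepsilon=\int\langle gv^0\rangle\,dx$ satisfies

$$|A_{N,\varepsilon}''-\partial_\varepsilon\beta_\varepsilon|\le C(1+\omega_\varepsilon),\qquad|\beta_\varepsilon|\le C\varepsilon(1+\omega_\varepsilon). \tag{15}$$

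*Step 2: The $C^{1,1}$ bound.* To remove the derivative in $\varepsilon$, set $\tilde A_{N,\eta}=\eta^{-1}\int_\eta^{2\eta}A_{N,\varepsilon}\,d\varepsilon$. Then (12) and (15) give

$$|\tilde A_{N,\eta}'|+|\tilde A_{N,\eta}''|\le C\Big(1+\omega_\eta+\omega_{2\eta}+\frac1\eta\int_\eta^{2\eta}\omega_\varepsilon\,d\varepsilon\Big). \tag{16}$$

For fixed $N$, the right-hand side is bounded uniformly in $\eta$ and $t$, and tends pointwise to $C$ as $\eta\to0$.

Let $A_N$ be the cost associated with $y_N=\min_{k\le N}Y_k$. Where $y_N(t,\cdot)$ is differentiable, all its active jets agree. Hence $\tilde A_{N,\eta}\to A_N$ pointwise. By (16), the Arzelà–Ascoli theorem and dominated convergence, the first derivatives converge too, and $\|A_N\|_{C^{1,1}}\le C$.

Next, $y_N\to y$ uniformly, and every limit of jets active for $y_N$ at $x$ is active for $y$ at $x$. Thus $\nabla y_N\to\nabla y$ almost everywhere, for every $t$. It follows that $A_N\to A$ and $A_N'\to A'$ pointwise, and that $\|A\|_{C^{1,1}}\le C$.

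*Step 3: A limit measure.* Fix $t$. By Step 2, Lemma 3.2 and the mean value theorem in $\varepsilon$, there are $\varepsilon_N\le1/N$ with

$$A'_{N,\varepsilon_N}(t)\to A'(t),\qquad\omega_{\varepsilon_N}(t)\le1.$$

Let $\delta>0$. For large $N$, the members with $Y_k(t,x)\ge y(t,x)+\delta$ have total weight at most

$$Ne^{-\delta/(2\varepsilon_N)}=o(\varepsilon_N). \tag{17}$$

In particular, $\langle G\rangle\to G(x,y,\nabla y)$ almost everywhere, for every continuous function $G(x,z)$.

Define measures $\mu_N$ in the variables $(x,z_1,z_2,e)$, where $x\in B'$ and $e\in\mathbb R^{1+n}$ is a unit vector, by

$$\int\phi\,d\mu_N=\frac1{2\varepsilon_N}\int_{B'}\Big\langle|z_1-z_2|^2\,\phi\Big(x,z_1,z_2,\frac{z_1-z_2}{|z_1-z_2|}\Big)\Big\rangle\,dx.$$

Terms with $z_1=z_2$ are omitted. By (8), a subsequence converges weakly-$*$ to a measure $\mu$ of mass at most $C$.

By (17), the jets $z_1,z_2$ are active at $x$ on the support of $\mu$. There we also have $z_1-z_2=|z_1-z_2|\,e$. The square of the $\ell$-component of $e$ has $\mu_N$-integral at most $\varepsilon_N$. Hence this component vanishes $\mu$-almost everywhere, and we regard $e$ as a vector of $\mathbb R^n$.

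For $G\in C^1$, put

$$G^e=e\cdot\int_0^1G_z\big(x,z_2+s(z_1-z_2)\big)\,ds,$$

so that $G_1-G_2=|z_1-z_2|\,G^e$. Let $\mathrm{pr}$ be the projection onto $x$. Passing to the limit in the symmetrized form of (6) and in (12), we find

$$D[G(x,y,\nabla y)]=XG\,dx-\mathrm{pr}_\#(G^e\,e\,\mu), \tag{18}$$

$$A'(t)=\int X_0F\,dx-\int F^e\,\Psi^e\,d\mu. \tag{19}$$

Here $XG$ and $X_0F$ are evaluated at $(y,\nabla y)$. The choice $G=\Psi$ shows that $|D\dot y|(B')\le C$.

*Step 4: Identification.* Take $G=\xi^k$ in (18) and sum the $k$-th components. This gives $\mathrm{pr}_\#\mu\le C\,dx+|D\nabla y|$. Thus $\mu$ has no mass over the points with three or more active gradients. Over $\Sigma$, it disintegrates into finite measures $\mu_x$ with respect to $\mathcal H^{n-1}$.

By (4) and (18), for $\mathcal H^{n-1}$-almost every $x\in\Sigma$,

$$(G(\xi^+)-G(\xi^-))\,\nu=-\int G^e\,e\,d\mu_x.$$

This holds first for a countable dense set of functions $G=G(\xi)$, and then for all $G\in C^1$.

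Choose $G$ with $G(\xi^\pm)=0$ and with $\nabla G(\xi^\pm)$ equal to the $k$-th coordinate vector. Then $G^e=0$ if $z_1\ne z_2$, and $G^e=e_k$ if $z_1=z_2$. Summing the $k$-th components, we obtain $\mu_x(\{z_1=z_2\})=0$.

Consequently, $\{z_1,z_2\}$ is the whole set of active jets at $x$, $\mu$-almost everywhere. This means that $F^e=\overline{F_\xi}(x)\cdot e$. By (18) with $G=\Psi$,

$$\int\overline{F_\xi}\cdot dD\dot y=\int F_\xi\cdot X\Psi\,dx-\int F^e\,\Psi^e\,d\mu.$$

Since $\partial_t\nabla Y=\nabla\partial_tY$, we have $X_0F=\partial_tF+F_\ell\Psi+F_\xi\cdot X\Psi$ on the jets of members of $\mathcal Y$. Now (11) follows from (19). □

## 4 Shape Hessian via Lower Envelopes

Let $H$ be $\Lambda$-admissible and let $y$ be given by (3). The functions $d_t(q,\cdot)$ need not be smooth, so (3) does not directly provide a regular family. We construct one locally, by means of

$$\Psi(t,x,\ell,\xi)=-\int_0^\ell(\partial_tH)\big(t,\Phi_t^{-s}(x,\xi)\big)\,ds,\qquad\xi\ne0. \tag{20}$$

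This function is of class $C^8$, with uniform bounds where $|\ell|$, $|\xi|$ and $1/|\xi|$ are bounded. Differentiating along the flow gives

$$H_\xi\cdot\Psi_x-H_x\cdot\Psi_\xi+\Psi_\ell=-\partial_tH. \tag{21}$$

### 4.1 Preliminary Results

**Lemma 4.1** *Any three points of $\{H(t,x,\cdot)=1\}$ satisfy $\mathsf p\le C(n,\Lambda)\,\mathsf a$.*

*Proof* Let $b=\xi_3-\xi_1$ be a longest side, and write $\xi_2=\xi_1+\lambda b+c$ with $c\perp b$ and $\lambda\in[0,1]$. By uniform convexity,

$$H^2(t,x,\xi_1+\lambda b)\le1-\frac{\lambda(1-\lambda)}{2\Lambda}|b|^2.$$

Since $H^2$ equals one at $\xi_2$ and is Lipschitz continuous on bounded sets, $\lambda(1-\lambda)|b|^2\le C|c|$. Hence

$$\mathsf p\le(\lambda|b|+|c|)\big((1-\lambda)|b|+|c|\big)|b|\le C|c||b|=C\mathsf a.\qquad\square$$

An *upper support* of a function at a point is a $C^1$ function that lies above it in a neighbourhood and agrees with it at that point.

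**Lemma 4.2** *The function $y$ is locally Lipschitz continuous in $(t,x)$. At every $(t,x)$ with $x\notin K$, it has an upper support $w$ which satisfies, at that point,*

$$H(t,x,\nabla w)=1,\qquad\partial_tw=\Psi(t,x,w,\nabla w). \tag{22}$$

*In particular, $y$ satisfies (22) at its points of differentiability outside $K$.*

*Proof* Lipschitz continuity follows from $L\le\Lambda|v|$ and $L(t',x,v)\le(1+C|t-t'|)L(t,x,v)$.

Let $\ell=y(t,x)$, and let $(\gamma,\xi)$, defined on $[0,\ell]$, be a minimizing trajectory from $K$ to $x$. Let $w(t',x')$ be the length, at parameter $t'$, of the curve $s\mapsto\gamma(s)+\frac s\ell(x'-x)$. This is an upper support, and the first variation formula gives $\nabla w(t,x)=\xi(\ell)$.

From $L=\max_{\xi\neq0}\xi\cdot v/H$, we get $\partial_tL(t,\gamma,\gamma')=-\partial_tH(t,\gamma,\xi)$. Integration over $[0,\ell]$ gives the second equation. □

**Lemma 4.3** *There are $r\in(0,\frac14)$, $\tau>0$ and $M$, depending only on $n$ and $\Lambda$, with the following property. Let $\operatorname{dist}(0,K)=1$ and $t_0\in I$. Then, on $(I\cap(t_0,t_0+\tau))\times B_r(0)$, the function $y$ is the minimum of an $M$-regular family whose members satisfy (22).*

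*Proof* All constants in this proof depend only on $n$ and $\Lambda$.

*Step 1: The family at $t_0$.* Fix $\delta<\delta_0/2$ so small that $\{q:d_{t_0}(q,0)\le\delta\}\subset B_{1/2}(0)$. Write $h(p)=H(t_0,0,p)$. For $p\ne0$, let $q(p)$ be the base point of $\Phi_{t_0}^{-\delta}(0,p/h(p))$. By (G1) and (G2), these points form the sphere $\{q:d_{t_0}(q,0)=\delta\}$.

For $\alpha=(c,p)$, define

$$\varphi_\alpha(x)=c+h(p)\big(d_{t_0}(q(p),x)-\delta\big).$$

The jet of $\varphi_\alpha$ at $x=0$ is $\alpha$. Consider the compact set

$$\mathcal A=\{(c,p):h(p)=1,\ c=y(t_0,q(p))+\delta\}.$$

If $|x|$ is small, every curve from $K$ to $x$ meets the sphere above. For such $x$, it follows that

$$y(t_0,x)=\min_{\alpha\in\mathcal A}\varphi_\alpha(x),\qquad H(t_0,x,\nabla\varphi_\alpha)=1\quad(\alpha\in\mathcal A). \tag{23}$$

*Step 2: Evolution in $t$.* Put

$$\mathcal N_k=\{(\ell,\xi):|\ell|\le kC_0,\ (kC_0)^{-1}\le|\xi|\le kC_0\}.$$

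Choose $C_0$ so large that $\mathcal N_1$ contains $\mathcal A$ and the jets in (22) for $x\in B_1(0)$. Let $\tilde\Psi$ be the product of $\Psi$ and a cutoff function that equals one on $\mathcal N_3$ and is supported in $\mathcal N_4$.

For $\alpha\in\mathcal N_2$, solve

$$\partial_tY_\alpha=\Psi(t,x,Y_\alpha,\nabla Y_\alpha),\qquad Y_\alpha(t_0,\cdot)=\varphi_\alpha$$

by the method of characteristics. For small $r$ and $\tau$, the solutions exist on $Q=(I\cap[t_0,t_0+\tau))\times B_{2r}(0)$. Their jets $z(t,x,\alpha)$ lie in $\mathcal N_3$ and are bounded in $C^3$ jointly in $(t,x,\alpha)$.

Since $z(t_0,0,\alpha)=\alpha$, the map $z(t,x,\cdot)$ differs from the identity by at most $C(r+\tau)$ in $C^1$. Let $\chi$ be a cutoff function that equals one on $\mathcal N_1$ and is supported in the interior of $\mathcal N_2$. After decreasing $r$ and $\tau$, the map

$$\alpha\mapsto\alpha+\chi(\alpha)(z(t,x,\alpha)-\alpha)$$

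is a diffeomorphism of $\mathbb R^{1+n}$. Its inverse $\Theta(t,x,\cdot)$ has bounded first derivatives in all variables. The compact family $\{Y_\alpha:\alpha\in\mathcal A\}$ therefore satisfies (E1) with $\tilde\Psi$ and

$$P=\chi(\Theta)\,(D_{(t,x)}z)(t,x,\Theta).$$

For $\alpha\in\mathcal A$, put $E=H(t,x,\nabla Y_\alpha)-1$. By (21) and $H_\xi\cdot\xi=H$,

$$\partial_tE-\Psi_\xi\cdot\nabla E=\partial_tH+H_\xi\cdot\Psi_x-H_x\cdot\Psi_\xi+\Psi_\ell H=\Psi_\ell E.$$

By (23), $E$ vanishes initially, and hence along all characteristics. Thus $Y_\alpha$ satisfies (22), and Lemma 4.1 gives (E2).

*Step 3: The minimum equals $y$.* Let $u_1,u_2$ be the functions $y$ and $\min_{\alpha\in\mathcal A}Y_\alpha$, in either order. They are Lipschitz continuous on $Q$ with a uniform constant, and they agree at $t_0$. For a large constant $\Lambda'$, the function

$$\mathcal G=-\tilde\Psi+\Lambda'(H^2-1)$$

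is convex in $\xi$. At each point with $t>t_0$, both $u_1$ and $u_2$ have an upper support satisfying $\partial_tw+\mathcal G(t,x,w,\nabla w)=0$ there. In particular, $u_1$ solves this equation almost everywhere.

Mollify $u_1$ at scale $\sigma$, using only its values at later times. By Jensen's inequality, the result $u^\sigma$ satisfies

$$\partial_tu^\sigma+\mathcal G(t,x,u^\sigma,\nabla u^\sigma)\le C\sigma,\qquad|u^\sigma-u_1|\le C\sigma.$$

For small $\sigma$, this holds on any given cylinder $[t_0,t_1]\times\overline{B}_{7r/4}(0)\subset Q$.

Let $b\geq 1$ be a Lipschitz constant of $\mathcal G$ in $(\ell,\xi)$ on the bounded range concerned, and require $\tau\le r/(2b)$. Choose a smooth nondecreasing function $\kappa$ that vanishes on $(-\infty,3r/2]$ and satisfies $\kappa(7r/4)>\sup|u_1|+\sup|u_2|$. For $\eta>0$, put

$$\beta=e^{(b+1)(t-t_0)}\big(\eta+\kappa(|x|+b(t-t_0))\big).$$

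Then $\partial_t\beta=(b+1)\beta+b|\nabla\beta|$.

For small $\sigma$, we have $u^\sigma-u_2<\beta$ on the bottom and on the side of the cylinder. Suppose that equality occurs, and consider a point where it occurs first. Let $w$ be the upper support of $u_2$ there. At that point,

$$w=u^\sigma-\beta,\qquad\nabla w=\nabla u^\sigma-\nabla\beta,\qquad\partial_tw\le\partial_tu^\sigma-\partial_t\beta.$$

Hence $\partial_t\beta\le C\sigma+b\beta+b|\nabla\beta|$, so that $\eta\le\beta\le C\sigma$. This is impossible for small $\sigma$.

Letting $\sigma\to0$ and then $\eta\to0$, we obtain $u_1\le u_2$ for $|x|\le r$. The order of $u_1,u_2$ was arbitrary, so they agree. □

### 4.2 Shape Hessian

From now on, $K=\mathbb R^n\setminus\Omega$. By Lemma 4.3 and scaling, the ridge $\Sigma$ and the Vol'pert averages are defined throughout $\Omega$. With $\Psi$ from (20), set

$$\dot y=\Psi(t,x,y,\nabla y),\qquad\dot y^\pm=\Psi(t,x,y,\xi^\pm)\ \text{ on }\Sigma.$$

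**Theorem 4.1** *Let $H$ be $\Lambda$-admissible and let $\Omega\subset\mathscr D$ be any open set. The following statements hold with $C=C(n,\Lambda,\mathscr D)$.*

*(1) For $F\in C_b^6$, the function $A(t)=\int_\Omega F(t,x,y,\nabla y)\,dx$ satisfies*

$$\|A\|_{C^{1,1}(I)}\le C|\Omega|\,\|F\|_{C_b^6}.$$

*For every $t$, we have $|D\dot y|(\Omega)\le C|\Omega|$, and (11) holds with integrals over $\Omega$.*

*(2) For $G\in C_b^7$, the function $U(t)=\int_\Omega G(t,x,y)\,dx$ satisfies*

$$\|U\|_{C^{2,1}(I)}\le C|\Omega|\,\|G\|_{C_b^7}.$$

*For every $t$,*

$$U''(t)=\int_\Omega\big(\partial_t^2G+2\,\partial_tG_\ell\,\dot y+G_{\ell\ell}\,\dot y^2\big)\,dx+\int_\Omega G_\ell\,d\ddot y, \tag{24}$$

*where $\ddot y$ is the finite measure*

$$\ddot y=(\partial_t\Psi+\Psi_\ell\,\dot y)\,dx+\Psi_\xi\cdot D\dot y\llcorner(\Omega\setminus\Sigma)-\frac{(\dot y^+-\dot y^-)^2}{|\xi^+-\xi^-|}\,\mathcal H^{n-1}\llcorner\Sigma. \tag{25}$$

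*Proof* (1) For $x_0\in\Omega$, let $\rho=\operatorname{dist}(x_0,K)$. The Hamiltonian $H(t,x_0+\rho x,\xi)$ is admissible, with a constant depending only on $\Lambda$ and $\mathscr D$. For the set $(K-x_0)/\rho$, the corresponding functions (3) and (20) are

$$\rho^{-1}y(t,x_0+\rho x)\qquad\text{and}\qquad\rho^{-1}\Psi(t,x_0+\rho x,\rho\ell,\xi).$$

Thus Lemma 4.3 applies, with $r,\tau,M$ independent of $x_0$ and $\Omega$.

Take a Whitney cover of $\Omega$ by balls $B_i=B_{r\rho_i}(x_i)$ of bounded overlap, where $\rho_i=\operatorname{dist}(x_i,K)$. Choose it together with a partition of unity $\zeta_i\in C_c^\infty(B_i')$ satisfying $|D^k\zeta_i|\le C\rho_i^{-k}$ for $k\le6$. Then

$$\sum_i\rho_i^n\le C|\Omega|. \tag{26}$$

The rescaled integrands $(\zeta_iF)(t,x_i+\rho_ix,\rho_i\ell,\xi)$ have $C^6_b$ norm at most $C\|F\|_{C_b^6}$. Apply Theorem 3.1 on the intervals $I\cap(t_0,t_0+\tau)$, which cover $I$, and scale back. For $A_i=\int\zeta_iF\,dx$, this gives

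$$\|A_i\|_{C^{1,1}(I)}\le C\rho_i^n\|F\|_{C_b^6},\qquad|D\dot y|(B_i')\le C\rho_i^n,$$

as well as (11) for $\zeta_iF$. By (26), we may sum over $i$.

(2) By Lemma 4.2, $y$ is Lipschitz continuous and $\partial_ty=\dot y$ almost everywhere in $I\times\Omega$. Hence $U'=A$ almost everywhere, where

$$F=\partial_tG+G_\ell\Psi.$$

Here $\Psi$ is cut off outside a neighbourhood of the jets that occur. By (1), $A$ is of class $C^{1,1}$, which gives the bound for $U$.

Insert this $F$ in (11). On $\Sigma$,

$$\overline{\Psi_\xi}\cdot\nu=-\frac{\dot y^+-\dot y^-}{|\xi^+-\xi^-|}.$$

Together with (4), this yields (24) and (25). □

**Remark 4.1** The proof shows that $\Psi$ in (25) may be replaced by any $C^6$ function that agrees with (20) on $\{H=1,\ \ell>0\}$.

**Theorem 4.2** *Let $H(x,\xi)$ be $\Lambda$-admissible and let $\Omega\subset\mathscr D$ be any open set. The following statements hold with $C=C(n,\Lambda,\mathscr D,j)$.*

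*(1) If $j=j(x,\ell,\xi)$ is of class $C^6$, then $\|\mathcal J_\Omega\|_{C^{1,1}(\mathcal O)}\le C|\Omega|$.*

*(2) If $j=j(x,\ell)$ is of class $C^7$, then $\|\mathcal J_\Omega\|_{C^{2,1}(\mathcal O)}\le C|\Omega|$. The shape Hessian $D^2\mathcal J_\Omega(0)(V,V)$ is given by (24) and (25) at $t=0$, for the Hamiltonian and the integrand*

$$H\big(T_tx,(DT_t)^{-T}\xi\big),\qquad G=j(T_tx,\ell)\det DT_t, \tag{27}$$

*where $T_t=\mathrm{id}+tV$.*

*Proof* Let $\theta\in\mathcal O$ and $\|V\|_{C_b^{10}}=1$. Put $T_t=\mathrm{id}+\theta+tV$ and $I=\{t:\theta+tV\in\mathcal O\}$. The Hamiltonian in (27) is admissible, with a constant depending only on $n$ and $\Lambda$.

The length that it assigns to a curve $\gamma$ is the original length of $T_t\circ\gamma$. Hence its state on $\Omega$ is the original state on $T_t(\Omega)$ composed with $T_t$. It follows that

$$\mathcal J_\Omega(\theta+tV)=\int_\Omega j\big(T_tx,y,(DT_t)^{-T}\nabla y\big)\det DT_t\,dx.$$

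Only a bounded range of the arguments of $j$ occurs, so the integrand may be cut off. By Theorem 4.1, this function of $t$ has $C^{m,1}$ norm at most $C|\Omega|$, where $m=1$ in case (1) and $m=2$ in case (2). That theorem also gives the formula.

It remains to pass from lines to $\mathcal O$. On the intersection of $\mathcal O$ with a finite dimensional affine subspace, $\mathcal J_\Omega$ is Lipschitz continuous. Its mollifications $\mathcal J^\sigma$ satisfy

$$|D^k\mathcal J^\sigma(V,\dots,V)|\le C|\Omega|\,\|V\|^k,\qquad k\le m+1.$$

Polarization bounds the norms of the multilinear forms $D^k\mathcal J^\sigma$, with constants independent of the subspace. Thus all these restrictions of $\mathcal J_\Omega$ are of class $C^{m,1}$, with a common bound.

The directional derivatives up to order $m$ therefore define bounded multilinear forms on $C_b^{10}$, which are Lipschitz continuous in $\theta$. By Taylor's formula along segments, they are Fréchet derivatives. □

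**Remark 4.2** At $t=0$, the $t$-derivative of the Hamiltonian in (27) is minus the derivative of $\xi\cdot V(x)$ along the flow. Hence

$$\dot y(x)=\nabla y(x)\cdot V(x)-p\cdot V(q),\qquad(q,p)=\Phi_0^{-y(x)}(x,\nabla y(x)).$$

Here $q\in\partial\Omega$ is the starting point of the minimizing curve to $x$. For $H=|\xi|$, this is the expression behind the first order formulas of [8–10].

The uniformity of the bounds allows us to compare domains that are not homeomorphic.

**Corollary 4.1** *In the setting of Theorem 4.2(2), let $\Omega,\Omega'\subset\mathscr D$ be open, and let $\delta$ be the Hausdorff distance between their complements. Then, as bilinear forms on $C_b^{10}$,*

$$\|D^2\mathcal J_\Omega(0)-D^2\mathcal J_{\Omega'}(0)\|\le C\big(\delta^{1/3}+|\Omega\triangle\Omega'|\big).$$

*If $j(x,0)=0$, the last term can be omitted.*

*Proof* Write $j=j(x,0)+j_0$ and let $\|V\|_{C_b^{10}}=1$. The first part contributes $\int_\Omega j(T_tx,0)\det DT_t\,dx$. Its second derivative changes by at most $C|\Omega\triangle\Omega'|$ when $\Omega$ is replaced by $\Omega'$.

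Let $\phi(t)$ be the difference of the two costs with integrand $j_0$. Since $j_0(x,0)=0$, both are integrals over $\mathscr D$. By (3), the transported states differ by at most $C\delta$. Hence $|\phi|\le C\delta$.

By Theorem 4.2, $\phi''$ has Lipschitz constant at most $C$. A central second difference gives $|\phi''(0)|\le C(\delta h^{-2}+h)$ for $0<h\le\frac14$. Choose $h=\min\{\delta^{1/3},\frac14\}$. □

For the Euclidean distance, (25) can be made explicit. Let $\pi=x-y\nabla y$ be the nearest point of $\partial\Omega$, and put

$$W=V-V\circ\pi,\qquad b=W+y\,DV(\pi)^T\nabla y.$$

**Corollary 4.2** *Let $H=|\xi|$, let $j=j(x,\ell)$ be of class $C^7$, and let $\Omega$ be a bounded open set. For $V\in C_c^1(\mathbb R^n;\mathbb R^n)$, the function $t\mapsto J((\mathrm{id}+tV)(\Omega))$ is of class $C^2$ near zero. Its second derivative at zero is (24), with $G$ from (27), $\dot y=\nabla y\cdot W$, and*

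$$\ddot y=\frac{|W|^2-\dot y^2}{y}\,dx-\frac{b\otimes b}{y}:D\pi\llcorner(\Omega\setminus\Sigma)-\frac{(\dot y^+-\dot y^-)^2}{|\xi^+-\xi^-|}\,\mathcal H^{n-1}\llcorner\Sigma. \tag{28}$$

*Proof* First let $V$ be smooth. The transported distance from a point $q$ is $Y_q=|T_tx-T_tq|$. It satisfies $\partial_tY_q=\Psi(t,x,Y_q,\nabla Y_q)$ with

$$\Psi=\tilde\xi\cdot\big(V(x)-V(T_t^{-1}(T_tx-\ell\tilde\xi))\big),\qquad\tilde\xi=(DT_t)^{-T}\xi.$$

Every jet with $|\tilde\xi|=1$ and $\ell>0$ is the jet of some $Y_q$. By Lemma 4.2 with $K=\{q\}$ and Remark 4.1, we may use this $\Psi$ in (25). At $t=0$ and $z=(y,\nabla y)$, we have $\Psi_\xi=b$.

On $\Omega\setminus\Sigma$, the chain rule in $BV$ [22, Theorem 3.96] reads

$$D\dot y=(\Psi_x+\Psi_\ell\nabla y)\,dx+(D\nabla y)\,b.$$

Differentiating the equation for $Y_q$ and then setting $q=\pi(x)$, we obtain

$$\partial_t^2Y_q=\partial_t\Psi+\Psi_\ell\,\dot y+b\cdot(\Psi_x+\Psi_\ell\nabla y+D^2Y_q\,b).$$

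Moreover,

$$\partial_t^2Y_q=\frac{|W|^2-\dot y^2}{y},\qquad D^2Y_q=\frac{\mathrm{Id}-\nabla y\otimes\nabla y}{y},\qquad D\pi=y\,(D^2Y_q\,dx-D\nabla y).$$

Substitution in (25) gives (28).

The right-hand side of (24), with (28), defines a quadratic form $Q_\Omega(V)$ for $V\in C_c^1$. We have

$$|W|+|b|\le3y\|DV\|_\infty,\qquad|\dot y^+-\dot y^-|\le2y\|DV\|_\infty|\xi^+-\xi^-|.$$

Since $D^2y\le y^{-1}\mathrm{Id}$, the Whitney balls satisfy $|D\nabla y|(B_i')\le C\rho_i^{n-1}$. By (26), $\int_\Omega y\,d|D\nabla y|\le C|\Omega|$. Hence

$$|Q_\Omega(V)|\le C\|V\|_{C_b^1}^2,$$

uniformly for $\Omega$ in a fixed ball. By Corollary 4.1 and density, $Q_\Omega(V)$ is jointly continuous in $V$, for the $C^1$ norm, and in $\Omega$, for the convergence used in that corollary.

Now let $V_k\in C_c^\infty$ converge to $V$ in $C^1$, and put $T_t^k=\mathrm{id}+tV_k$. For small $|t|$,

$$\frac{d^2}{dt^2}J(T_t^k(\Omega))=Q_{T_t^k(\Omega)}\big(V_k\circ(T_t^k)^{-1}\big).$$

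The right-hand side converges boundedly to $Q_{T_t(\Omega)}(V\circ T_t^{-1})$, which is continuous in $t$. Since $J(T_t^k(\Omega))\to J(T_t(\Omega))$ uniformly, the assertion follows. □

### 4.3 Optimality

**Proposition 4.1** *Let $H=|\xi|$, let $V\in C_c^\infty$ equal $(x_1,0,\dots,0)$ near $\overline\Omega$, and put $\Omega_t=(\mathrm{id}+tV)(\Omega)$.*

*(1) Let $\Omega=(-1,1)^2\times(-2,2)^{n-2}$. At $t=0$, the function $J(\Omega_t)$ has no third derivative if $j=\ell$, and no second derivative if $j=(\xi^1)^2$. For small $|t|$, the transported state satisfies $\|y(t,\cdot)-y(0,\cdot)\|_{H^1(\Omega)}\ge c|t|^{1/2}$ with $c>0$.*

*(2) Let $\Omega\subset\mathbb R^2$ be the unit disc and $j=\ell$. Then $J(\Omega_t)$ has no third derivative at $t=0$.*

*Proof* (1) Put $m(s)=4(4-2s)^{n-2}$. Integrating over the levels of the distance function, we find that the two costs are

$$\int_0^{\min\{1,1+t\}}(1+t-s)(1-s)\,m(s)\,ds\qquad\text{and}\qquad\int_0^{\min\{1,1+t\}}(1-s)\,m(s)\,ds.$$

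For $t\ge0$, they are polynomials in $t$. For $t<0$, they differ from these polynomials by $\frac16m(1)|t|^3+O(t^4)$ and $-\frac12m(1)t^2+O(|t|^3)$, respectively.

In the transported state, the functions $(1+t)(1-|x_1|)$ and $1-|x_2|$ exchange the role of the minimum on a set of measure at least $c|t|$. On this set the gradient changes by at least one.

(2) The set $\Omega_t$ is an ellipse with semi-axes $a=1+t$ and $1$. Put $S=(a^2\sin^2\vartheta+\cos^2\vartheta)^{1/2}$. At $(a\cos\vartheta,\sin\vartheta)$, the length element is $S\,d\vartheta$ and the curvature is $\kappa=a/S^3$. The inner normal reaches the medial axis at distance $l=S/a$ if $a\ge1$, and $l=aS$ if $a\le1$.

Thus $J(\Omega_t)=\int_0^{2\pi}(l^2/2-\kappa l^3/3)S\,d\vartheta$ equals, for $t\ge0$ and $t\le0$ respectively,

$$J_+=\int_0^{2\pi}\Big(\frac{S^3}{2a^2}-\frac S{3a^2}\Big)d\vartheta,\qquad J_-=\int_0^{2\pi}\Big(\frac{a^2S^3}2-\frac{a^4S}3\Big)d\vartheta.$$

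Both expressions are analytic near $t=0$. With $s=a^2-1$, the mean values of $S^3$ and $S$ are $1+\frac34s+\frac9{64}s^2+O(s^3)$ and $1+\frac14s-\frac3{64}s^2+O(s^3)$. Hence

$$J_+-J_-=\frac\pi{24}s^3+O(s^4)=\frac\pi3t^3+O(t^4),$$

and the one-sided third derivatives differ. □

**Remark 4.3** The integral over the ridge cannot be dropped. For the square and $j=\ell$, we have $J(\Omega_t)=\frac43+2t+\frac23\max\{-t,0\}^3$, so the second derivative at zero vanishes. In (24), the ridge contributes $-\frac43$ and the remaining terms contribute $\frac43$. Differentiating twice under the integral sign therefore gives a wrong value.

**Remark 4.4** Removing finitely many points from a ball gives an open set. Thus Theorem 4.2 covers Voronoi energies with smooth, compactly supported weights, when the sites are moved by a deformation of class $C^{10}$. The bounds are independent of the number of sites, their separation and the angles between facets. The results of [12–14] allow rougher weights, which are not covered here.

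## 5 Conclusions

For eikonal equations with admissible Hamiltonians and zero boundary values, smooth costs that do not involve the gradient of the state have a Lipschitz continuous shape Hessian at every bounded open set. This regularity is optimal, and it holds although the Hölder condition on the state used in [6,7] fails in general. It supplies the smoothness needed for the local quadratic convergence of Newton's method at a nondegenerate critical point, in any finite dimensional space of $C^{10}$ deformations. We have not tried to minimize the number of derivatives required of the data. Nonconvex Hamiltonians remain outside the scope of the method.
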